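\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Nearly Tight Bounds for Differentially Private\\ John Ellipsoids and Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting an ellipsoid to data is a basic step in optimization, experimental design and statistics. Existing differentially private algorithms for this step need the data to be well behaved, and existing lower bounds concern accurate estimates. This leaves two questions: what does a private ellipsoid cost on arbitrary data, and is a crude ellipsoid cheaper?

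We give a polynomial-time $(\epsilon,\delta)$-private algorithm that, on every set of integer points in dimension $d$, approximates the L\"owner--John ellipsoid within any fixed factor $1+\gamma$ and misses only $\wt O(d^{3/2}/\epsilon)$ points. The bit length of the input enters this bound only polylogarithmically. We prove that $\wt\Omega(d^{3/2}/\epsilon)$ points must be missed even for a quasi-polynomial approximation factor. For Gaussian data we determine the tradeoff: estimating an unrestricted covariance within a factor $K$ takes $\wt\Theta(d^{3/2}/(\epsilon\ln K))$ samples for all $2\le K\le e^{\sqrt d}$. Both algorithms are built on the Gaussian sampling mechanism.
\end{abstract}

\section{INTRODUCTION}

Many algorithms start by choosing coordinates in which their input looks round. Convex optimization and optimal design use the John ellipsoid for this purpose, and statistics uses the covariance matrix. The step matters even more under differential privacy, because noise has to be scaled to the data in every direction. The ellipsoid is itself sensitive, however. One point can stretch it by an arbitrary factor.

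Gao, Song, Yang and Zhou \cite{gsyz23} met this difficulty when they privatized the Gram matrix inside an attention layer. Their solution is to draw Gaussian vectors whose covariance is the Gram matrix and to publish the empirical covariance of the draws. This is the Gaussian sampling mechanism of \cite{akt22}. Its error is multiplicative, and it is private whenever one point changes the Gram matrix by a small relative amount. They ensure the latter by assuming a good dataset, with bounded vectors and a smallest eigenvalue bounded away from zero.

A similar obstacle appears in geometry. Mahpud, Omer and Sheffet \cite{mos26} recently gave the first private John ellipsoid algorithm under the standard neighboring relation, and its accuracy rests on a goodness assumption. We ask what can be done with no such assumption. We also ask whether the cost drops when a rough ellipsoid suffices, as it often does for a preconditioner.

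\subsection{Key Definitions}

\begin{definition}[Differential privacy, see \cite{dr14}]
Distributions $P,P'$ are $(\epsilon,\delta)$-close if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for every event $O$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close whenever one input point is replaced by an arbitrary other point.
\end{definition}

A private ellipsoid of small volume cannot contain every point, so we count the points that it misses. For $Q\succeq0$, let $\mathcal E(Q):=\{Q^{1/2}u:\|u\|_2\le1\}$.

\begin{definition}[Approximate L\"owner--John ellipsoid]\label{def:john}
Let $x_1,\dots,x_n\in\Z^d$ have norm at most $R$. Let $\mathcal E^*$ be the origin-centered ellipsoid of least volume that contains them. We call $\mathcal E(Q)$ a $(K,k)$-approximation if it contains all but $k$ of the points and $\vol(\mathcal E(Q))\le K^d\vol(\mathcal E^*)$.
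\end{definition}

By polarity, this is also the problem of finding a large ellipsoid inside the polytope $\{\theta:|\langle x_i,\theta\rangle|\le1\ \forall i\}$ while violating at most $k$ constraints.

\begin{definition}[Preconditioner]
An algorithm is a $K$-preconditioner if, for every $\Sigma\succ0$, given $n$ samples from $\mathcal N(0,\Sigma)$ it outputs $\wh\Sigma$ with $\Sigma\preceq\wh\Sigma\preceq K\Sigma$ with probability at least $2/3$.
\end{definition}

\subsection{Our Result}

Throughout, $\wt O$, $\wt\Omega$ and $\wt\Theta$ hide factors polylogarithmic in $n,d,1/\gamma,1/\epsilon,1/\delta$ and in the bit length $\log R$.

\begin{theorem}[Main result, informal version of Theorems~\ref{thm:john} and~\ref{thm:johnlb}]\label{thm:informal1}
For every constant $\gamma>0$, a polynomial-time $(\epsilon,\delta)$-DP algorithm finds a $(1+\gamma,\wt O(d^{3/2}/\epsilon))$-approximation on every input. Conversely, let $\delta\le1/(nd^2)$ and let the points have $\mathrm{poly}(d)$ bits. Then a private $(K,k)$-approximation requires $k=\wt\Omega(d^{3/2}/\epsilon)$ for every $K\le\exp(\mathrm{polylog}\,d)$.
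\end{theorem}

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:coarse}]\label{thm:informal2}
For $2\le K\le e^{\sqrt d}$ and $\delta\le1/(nd^2)$, the sample complexity of an $(\epsilon,\delta)$-DP $K$-preconditioner is
\[
n=\wt\Theta\Big(\frac{d^{3/2}}{\epsilon\ln K}\Big).
\]
\end{theorem}

Thus a factor $d^{100}$ costs about as much as a factor $2$, while a factor $e^{\sqrt d}$ needs only $\wt O(d/\epsilon)$ samples.

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and the origin of our tools. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} derives Theorem~\ref{thm:informal1} from technical theorems, which Section~\ref{sec:tech} states and explains. Section~\ref{sec:concl} concludes. The appendix proves the technical theorems.

\section{RELATED WORK}\label{sec:related}

\subsection{John Ellipsoid}
Cohen, Cousins, Lee and Yang \cite{ccly19} approximate the John ellipsoid by a short multiplicative iteration. A private version for a restricted neighboring relation appears in \cite{lls24}. The closest work to ours is \cite{mos26}. It modifies the iteration so that a fraction of the constraints may be violated, and adds Gaussian noise to each weighted covariance matrix. Our outer loop follows \cite{ccly19,mos26}. What is new is the release of each covariance matrix, which removes the goodness assumption, and the matching lower bound. We claim no improvement in running time or in the dependence on $\gamma$.

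\subsection{Private Covariance Estimation}
The privacy of Gaussian samples goes back to \cite{bbds12}, and we use the form in \cite{akt22,gsyz23}. Private Gaussian preconditioning was introduced in \cite{klsu19} and extended to unrestricted covariances in \cite{kmssu22,al22}. Brown, Hopkins and Smith \cite{bhs23} reach a constant factor with $\wt O(d^{3/2})$ samples of concentrated data. Mahpud and Sheffet \cite{ms25} treat inputs whose subsamples preserve the spectrum. We know of no earlier private $K$-preconditioner with $o(d^{3/2})$ samples for any $K$.

Our reweighting step has several ancestors. Removing points of high leverage, with a determinant as potential, is from \cite{dv04}. That reweighting $O(d/c)$ rows caps all leverage scores at $c$ is from \cite{clm15}, and Lemma~\ref{lem:exist} is a finite-precision version of this fact. Largest low-leverage subsets are used in \cite{bhs23}, and randomized pruning thresholds in \cite{kdh23}. Those two algorithms give up on inputs that are far from well behaved. Our Lemma~\ref{lem:couple} compares the distributions of the weights on every input.

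\subsection{Fingerprinting Lower Bounds}
Fingerprinting \cite{buv14} gives $\Omega(d^{3/2})$ lower bounds for accurate spectral estimation of a Gaussian covariance \cite{kms22,nar23,ph24}. The hard covariances there are typically well conditioned, so the identity matrix already preconditions them once $K$ is a large constant. Like Portella and Harvey \cite{ph24}, we use an integration by parts of Stein--Haff type. Averaging over the triangular group is the classical Hunt--Stein device, applied to covariance matrices in \cite{js61}. Our additions are a test statistic that depends on the eigenvalues only through their order, and the exact square in Lemma~\ref{lem:div}.

\section{PRELIMINARY}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $Q^+$ for the pseudoinverse. For $Q\succeq0$, let $\|x\|_Q^2$ be the least $\lambda\ge0$ with $xx^\top\preceq\lambda Q$. It equals $x^\top Q^+x$ on the range of $Q$ and $\infty$ elsewhere. Thus $x\in\mathcal E(Q)$ exactly when $\|x\|_Q\le1$. The letters $C,C_0,C_1$ denote large absolute constants. Running times assume exact real arithmetic and exact sampling.

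\subsection{Previous Tools}

Let $\mathcal W_m(\Sigma)$ be the law of $\frac1m\sum_{t=1}^mg_tg_t^\top$ for independent $g_t\sim\mathcal N(0,\Sigma)$.

\begin{lemma}[Gaussian sampling mechanism, Theorem 5.1 in \cite{akt22}; see also \cite{gsyz23}]\label{lem:gsm}
Let $\Lambda\ge1$ and $\Sigma,\Sigma'\succ0$. If
\[
\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\frac1{40(\sqrt{m\Lambda}+\Lambda)},
\]
then $\mathcal W_m(\Sigma)$ and $\mathcal W_m(\Sigma')$ are $(1/2,e^{-\Lambda})$-close.
\end{lemma}
For singular matrices with a common range, we apply the lemma on that range.

\begin{lemma}[Gaussian matrices, see \cite{ver18}]\label{lem:gauss}
With probability at least $1-2e^{-t^2/2}$, the singular values of an $m\times h$ standard Gaussian matrix lie in $[\sqrt m-\sqrt h-t,\sqrt m+\sqrt h+t]$. In particular, let $\eta\in(0,1)$, $\Lambda\ge1$, $\rank\Sigma\le h$ and $m\ge C(h+\Lambda)/\eta^2$. Then a draw from $\mathcal W_m(\Sigma)$ lies between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$ with probability at least $1-e^{-\Lambda}$.
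\end{lemma}

\begin{lemma}[Matrix Chernoff \cite{tro12}]\label{lem:chernoff}
Let $Z$ be a sum of independent PSD matrices of order at most $d$ and norm at most $\lambda$, and let $\eta\in(0,1)$. If $\E Z\preceq pI$, then $Z\preceq(1+\eta)pI$ except with probability $de^{-\eta^2p/(3\lambda)}$. If $\E Z\succeq pI$, then $Z\succeq(1-\eta)pI$ except with the same probability.
\end{lemma}

We also use the Laplace and Gaussian mechanisms and basic adaptive composition \cite{dr14}.

\section{MAIN RESULT}\label{sec:main}

Algorithm~\ref{alg:john} calls the procedure \textsc{DPGram} of Theorem~\ref{thm:gram}, which releases a Gram matrix up to a factor $1+\gamma$ and a few exceptional points. Let $k_0$ be the public bound on their number, for privacy parameters $(\epsilon/T,\delta/T)$ and squared norms at most $nR^2$.

\begin{algorithm}[ht]
\caption{Private L\"owner--John ellipsoid}\label{alg:john}
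\begin{algorithmic}[1]
\Procedure{DPJohn}{$x_1,\dots,x_n$}
\State $T\gets\lceil\ln n/\ln(1+\gamma)\rceil$, \ $M\gets(k_0+1)n/\gamma$, \ $u_i\gets1$ for all $i$
\For{$t=1,\dots,T$}
\State $\wh\Sigma_t\gets\textsc{DPGram}(\sqrt{u_1}x_1,\dots,\sqrt{u_n}x_n;\gamma,\epsilon/T,\delta/T)$
\For{each $i$ with $u_i>0$}
\State $u_i\gets\lceil u_i\cdot(M/d)\cdot\|x_i\|^2_{\wh\Sigma_t}\rceil$
\State If $u_i>n$, set $u_i\gets0$ and call $i$ dropped
\EndFor
\EndFor
\State \Return $Q\gets(1+\gamma)\frac dM\cdot\frac1T\sum_t\wh\Sigma_t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:john}
Let $n\ge2$ and $\gamma,\epsilon,\delta\in(0,1)$. Let $x_1,\dots,x_n\in\Z^d$ have norm at most $R$. Algorithm~\ref{alg:john} is $(\epsilon,\delta)$-DP and runs in time $\mathrm{poly}(n,d,\log R,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$:
\begin{itemize}
\item {\bf Part 1.} $\mathcal E(Q)$ contains all but $\wt O((d^{3/2}\gamma^{-4}+d\gamma^{-5})/\epsilon)$ points.
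\item {\bf Part 2.} $\vol(\mathcal E(Q))\le(1+2\gamma)^d\vol(\mathcal E^*)$ and $\mathcal E(Q)\subseteq(1+2\gamma)\sqrt d\cdot\conv\{\pm x_i\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The weight $u_i$ depends only on $x_i$ and the earlier releases. So neighboring inputs give neighboring inputs to each call, and privacy follows by composition. By Theorem~\ref{thm:gram}, with probability $1-\delta$ every round $t$ has a set $G_t$ of at least $n-k_0$ indices with
\begin{equation}\label{eq:round}
\sum_{i\in G_t}u_ix_ix_i^\top\preceq\wh\Sigma_t\preceq(1+\gamma)\sum_{i=1}^nu_ix_ix_i^\top .
\end{equation}
Taking the trace of the left inequality against $\wh\Sigma_t^+$ gives
\begin{equation}\label{eq:mass}
\sum_{i\in G_t,\,u_i>0}u_i\cdot(M/d)\cdot\|x_i\|_{\wh\Sigma_t}^2\le M .
\end{equation}

\paragraph{Proof of Part 1.} By Eq.~\eqref{eq:mass}, a round drops at most $k_0+M/n$ points. The total is $O(Tk_0/\gamma)$, which is the stated bound. Suppose $x_i\ne0$ is never dropped. Its weight starts at $1$ and ends at most $n$, so $\prod_t(M/d)\|x_i\|^2_{\wh\Sigma_t}\le n\le(1+\gamma)^T$. For $\bar\Sigma:=\frac1T\sum_t\wh\Sigma_t$ we get
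\[
\|x_i\|_{\bar\Sigma}^{-2}\ge\frac1T\sum_t\|x_i\|_{\wh\Sigma_t}^{-2}\ge\Big(\prod_t\|x_i\|_{\wh\Sigma_t}^{-2}\Big)^{1/T}\ge\frac M{(1+\gamma)d},
\]
where the first step holds because $\|x\|_\Sigma^{-2}=\min\{\theta^\top\Sigma\theta:\langle\theta,x\rangle=1\}$ is concave in $\Sigma$, and the second is the AM--GM inequality. Hence $x_i\in\mathcal E(Q)$.

\paragraph{Proof of Part 2.} By Eq.~\eqref{eq:mass}, the total weight in any round is at most $M+n+k_0n=(1+\gamma)M$. So Eq.~\eqref{eq:round} gives $Q\preceq(1+\gamma)^3d\sum_i\pi_ix_ix_i^\top$ for some $\pi_i\ge0$ with $\sum_i\pi_i\le1$. Note that $(1+\gamma)^{3/2}\le1+2\gamma$. Comparing support functions gives the inclusion. If the points do not span $\R^d$, both volumes vanish. Otherwise write $\mathcal E^*=\mathcal E(Q_*)$. Then $\tr(Q_*^{-1}Q)\le(1+\gamma)^3d$, and AM--GM gives $\det Q\le(1+\gamma)^{3d}\det Q_*$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:johnlb}
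There is a constant $c>0$ such that the following holds for all large $d$. Let $\epsilon\le1$, $n\ge d^{3/2}/\epsilon$, $\delta\le1/(nd^2)$, $R\ge2^{d^6}$, $K\ge1$ and $\ln(Kn)\le c\sqrt d$. If an $(\epsilon,\delta)$-DP algorithm finds a $(K,k)$-approximation with probability $2/3$ on every input, then
\[
k\ge c\cdot\frac{d^{3/2}}{\epsilon\ln(Kn)} .
\]
\end{theorem}

\begin{proof}
Let $n':=2k+Cd$. If $n'>n$, then $k\ge n/4$ and we are done. Otherwise we build an estimator for Theorem~\ref{thm:lower} with $n'$ samples $Lz_t$. Let $\sigma:=2\sqrt d\,e^{C_0d^5}$. Round each $\sigma Lz_t$ to the nearest integer point $x_t$, and replace it by $0$ if its norm exceeds $R$. Pad with zeros to $n$ points, run the algorithm, and return $Q/\sigma^2$ (or $I$ if $Q$ is singular). This estimator is $(\epsilon,\delta)$-DP.

With probability at least $5/6$, the following two events hold. First, $\|z_t\|_2\le n-1$ for all $t$. Second, for every unit vector $\theta$, at most $n'/2$ samples have $|\langle\theta,z_t\rangle|\le1/2$. The second event follows from uniform convergence, since such slabs have Gaussian measure below $0.39$ and VC dimension $O(d)$. On these events no point is replaced by $0$, and $\wt z_t:=(\sigma L)^{-1}x_t$ is within $1/4$ of $z_t$.

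Suppose also that the algorithm succeeds. Let $y_1\ge\dots\ge y_d$ be the eigenvalues of $Y:=(\sigma L)^{-1}Q(\sigma L)^{-\top}$. Since $k<n'/2$, for every unit $\theta$ some $\wt z_t\in\mathcal E(Y)$ has $|\langle\theta,\wt z_t\rangle|\ge1/4$. So $y_d\ge1/16$. All $\wt z_t$ lie in the ball of radius $n$, so $\prod_a(16y_a)\le(4Kn)^{2d}$. Therefore $y_{\lceil d/2\rceil}\le(4Kn)^4y_d$, and this happens with probability at least $1/2$.

Theorem~\ref{thm:lower} now gives $2k+Cd\ge d^{3/2}/(240\,\epsilon\ln(4Kn))$. For small $c$ the right side is at least $2Cd$, and the claim follows.
\end{proof}

\section{TECHNIQUE OVERVIEW}\label{sec:tech}

Deleting a point changes a Gram matrix, in the relative norm of Lemma~\ref{lem:gsm}, by exactly the leverage score of that point. A spectral approximation needs about $d$ Gaussian draws, so leverage scores must be below about $1/\sqrt d$. Leverage scores sum to at most $d$, so enforcing this cap should affect about $d^{3/2}$ points. The three theorems below show when this count is right.

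\subsection{Gaussian Sampling on Arbitrary Data}

We halve the weight of any point whose leverage is too large. This raises the leverage of other points, so one point can start a long cascade. We do not try to prevent cascades. Instead, each point gets a fresh random threshold at each weight, and the weights are never published.

The key is a cancellation. A point of leverage $\ell$ lowers the leverage of the others by at most $\ell$ in total. With exponential thresholds of scale $b$, this makes any given outcome for the others at most $e^{\ell/b}$ times more likely. The point passes its own threshold with probability at most $e^{1-\ell/b}$. The product is at most $e$, however long the cascade.

\begin{theorem}[Gram matrix release]\label{thm:gram}
Let $\gamma,\epsilon,\delta\in(0,1)$ and $R\ge1$. Let $v_1,\dots,v_n\in\R^d$ be such that each $v_iv_i^\top$ is an integer matrix with trace at most $R$. Algorithm~\ref{alg:gram} is $(\epsilon,\delta)$-DP and runs in polynomial time. There is a set $G\subseteq[n]$ that omits at most $k_0=\wt O((d^{3/2}/\gamma+d/\gamma^2)/\epsilon)$ indices such that, with probability at least $1-\delta$,
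\[
\sum_{i\in G}v_iv_i^\top\preceq\wh\Sigma\preceq(1+\gamma)\sum_{i=1}^nv_iv_i^\top .
\]
\end{theorem}

\subsection{Fingerprinting a Crude Estimate}

A standard fingerprinting statistic correlates the samples with the estimation error. Here the error can be as large as $K$, which ruins the bound. We keep the eigenvectors of the whitened estimate and replace its eigenvalues by $d-1,d-3,\dots,1-d$. The expected correlation then contains a repulsion term between the original eigenvalues. If these lie within a factor $K$, the repulsion is $\Omega(d^3/\ln^2K)$. Privacy bounds it by $O(n^2\epsilon^2+1)$.

\begin{theorem}[Gaussian lower bound]\label{thm:lower}
Let $d\ge60$, $2\le K\le e^{\sqrt d}$, $\epsilon\le1$ and $\delta\le1/(nd^2)$. Let an $(\epsilon,\delta)$-DP algorithm map $n$ points to a matrix $\wh\Sigma\succ0$. Run it on $Lz_1,\dots,Lz_n$ for independent $z_t\sim\mathcal N(0,I)$, and let $y_1\ge\dots\ge y_d$ be the eigenvalues of $L^{-1}\wh\Sigma L^{-\top}$. Suppose that $\Pr[y_{\lceil d/2\rceil}\le Ky_d]\ge1/2$ whenever $\|L\|,\|L^{-1}\|\le e^{C_0d^5}$. Then
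\[
n\ge\frac{d^{3/2}}{60\,\epsilon\ln K}.
\]
In particular, this holds for every $(\epsilon,\delta)$-DP $K$-preconditioner.
\end{theorem}

\subsection{Gaussian Sampling of Schur Complements}

To match this bound, we split the coordinates into $B$ blocks and apply Gaussian sampling only to the $B$ Schur complements. This needs about $d/B$ draws. A Gaussian point spreads its leverage evenly over the blocks, which saves a further factor $\sqrt B$ in sensitivity. The regression coefficients between blocks are released with polynomially large noise, which costs a factor $\mathrm{poly}(d)$ in accuracy per block.

\begin{theorem}[Gaussian upper bound]\label{thm:coarse}
For $\epsilon,\delta\in(0,1)$ and $2\le K\le e^{\sqrt d}$, there is an $(\epsilon,\delta)$-DP $K$-preconditioner with
\[
n=O\Big(\frac{d^{3/2}\ln^5(2d/\delta)}{\epsilon\ln K}\Big).
\]
Its running time is $n^{O(\log(2d/\delta))}$.
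\end{theorem}

\section{CONCLUSION}\label{sec:concl}

Up to logarithmic factors, a private L\"owner--John ellipsoid costs $d^{3/2}/\epsilon$ points, for all approximation factors from $1.01$ to quasi-polynomial. For Gaussian data the cost falls as $1/\ln K$ until it is nearly linear in $d$. We have not determined the best dependence on $\gamma$ in Theorem~\ref{thm:john}, or the tradeoff for arbitrary data beyond quasi-polynomial $K$. We also do not know whether Theorem~\ref{thm:coarse} can be achieved in polynomial time.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.} Section~\ref{app:gram} proves Theorem~\ref{thm:gram}, Section~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{app:coarse} proves Theorem~\ref{thm:coarse}. The sections are independent, and each has its own local notation.

\section{GAUSSIAN SAMPLING ON ARBITRARY DATA}\label{app:gram}

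\subsection{States and Leverage Scores}

Let $J:=\lceil(d+1)\ln(nR)\rceil+3$. A \emph{state} on $T\subseteq[n]$ is a vector $a\in\{0,\dots,J\}^T$. It gives point $i$ the weight $w_i=2^{-a_i}$ if $a_i<J$, and $w_i=0$ if $a_i=J$. Define
\[
\Sigma_a:=\sum_{i\in T}w_iv_iv_i^\top,\qquad \ell_i(a):=\|\sqrt{w_i}\,v_i\|^2_{\Sigma_a}.
\]

\begin{fact}\label{fac:lev}
Leverage scores have the following standard properties.
\begin{itemize}
\item Part 1. $\ell_i$ does not decrease when another weight decreases. Halving $w_i$ multiplies $\ell_i$ by at least $1/2$.
\item Part 2. $\sum_i\ell_i(a)=\rank\Sigma_a$.
\item Part 3. If $\ell_i<1$, then $\Sigma':=\Sigma_a-w_iv_iv_i^\top$ has the same range as $\Sigma_a$, and $\ell_i/(1-\ell_i)=w_iv_i^\top(\Sigma')^+v_i$.
\end{itemize}
\end{fact}

Given positive thresholds $\xi_{i,j}$, call $a$ \emph{admissible} if $\ell_i(a)\le\xi_{i,a_i}$ for all $i$. The procedure $\textsc{Flatten}(T)$ starts at $a=0$. While some $i$ has $\ell_i(a)>\xi_{i,a_i}$, it increments $a_i$. It stops after at most $nJ$ steps.

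The output is the coordinatewise least admissible state. Indeed, suppose the current state satisfies $a\le a'$ with $a'$ admissible. If $a_i=a_i'$, then $\ell_i(a)\le\ell_i(a')\le\xi_{i,a_i}$, so $a_i$ is not incremented.

\begin{lemma}\label{lem:exist}
For every $c\in(0,1)$, some state on $[n]$ has all leverage scores at most $c$ and has at most $10d/c$ nonzero coordinates.
\end{lemma}

\begin{proof}
Run \textsc{Flatten} with all thresholds equal to $c$. By Part 1 of Fact~\ref{fac:lev}, a point that ends with $0<a_i<J$ has leverage above $c/2$. By Part 2, there are at most $2d/c$ such points.

The nonzero eigenvalues of an integer PSD matrix multiply to a positive integer. Hence every nonzero eigenvalue of every $\Sigma_a$ is at least $\zeta:=2^{-J}(nR)^{-d}$. So an incremented point has $w_iv_i^\top(\Sigma_a+\zeta I)^{-1}v_i\ge c/2$, and the step multiplies $\det(\Sigma_a+\zeta I)$ by at most $1-c/4$. The logarithm of this determinant stays in an interval of length $d\ln(1+nR/\zeta)\le2dJ$. There are thus at most $8dJ/c$ steps, and at most $8d/c$ points reach level $J$.
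\end{proof}

\begin{algorithm}[ht]
\caption{Private Gram matrix}\label{alg:gram}
\begin{algorithmic}[1]
\Procedure{DPGram}{$v_1,\dots,v_n;\gamma,\epsilon,\delta$}
\State $\eta\gets\gamma/10$, \ $\Lambda\gets\ln(10nd(J+2)/\delta)$, \ $m\gets\lceil C(d+\Lambda)/\eta^2\rceil$
\State $\tau\gets1/(40(\sqrt{m\Lambda}+\Lambda/\eta^2))$, \ $b\gets\tau/(\Lambda+1)$
\State $H\gets5+\log_2(\Lambda+1)$, \ $p\gets\epsilon/(10H)$
\State Put each index in $T$ independently with probability $p$
\State Draw independent thresholds $\xi_{i,j}\sim b\cdot(1+\mathrm{Exp}(1))$ for $i\in T$, $0\le j\le J$
\State $a\gets\textsc{Flatten}(T)$
\State \Return $\wh\Sigma\gets S/(p(1-\eta)^2)$, where $S\sim\mathcal W_m(\Sigma_a)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{The Effect of One Point}

\begin{lemma}\label{lem:couple}
Fix $T$ and an index $x\in T$, and draw thresholds as in Algorithm~\ref{alg:gram}. For a state $a$ on $T\setminus\{x\}$, let $(a,j)$ be its extension that gives level $j$ to $x$. Define
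\[
P(a,j):=\Pr[\textsc{Flatten}(T)=(a,j)],\qquad P_0(a):=\Pr[\textsc{Flatten}(T\setminus\{x\})=a].
\]
\begin{itemize}
\item {\bf Part 1.} $P(a,j)\le e\cdot P_0(a)$.
\item {\bf Part 2.} For each $a$, at most $H$ levels $j$ have $P(a,j)>0$ and $\ell_x(a,j)\le\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} For a state $s$, let $F(s)$ be the following event: every state $s'\le s$ with $s'\ne s$ has a coordinate $i$ with $s_i'<s_i$ and $\ell_i(s')>\xi_{i,s_i'}$.

If $s$ is admissible and $s'\le s$, then coordinates with $s'_i=s_i$ pass their thresholds in $s'$. So \textsc{Flatten} outputs $s$ exactly when $s$ is admissible and $F(s)$ holds. Admissibility involves only the thresholds $\xi_{i,s_i}$, and $F(s)$ involves only lower levels. By independence,
\begin{equation}\label{eq:factor}
\Pr[\text{the output is }s]=\Pr[F(s)]\cdot\prod_i\phi(\ell_i(s)),\qquad\phi(t):=e^{-\max\{t-b,0\}/b}.
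\end{equation}

Use the same thresholds for $T$ and $T\setminus\{x\}$. Then $F(a,j)\subseteq F(a)$. To see this, take $a'\le a$ with $a'\ne a$, and apply $F(a,j)$ to $(a',j)$. We get $i\ne x$ with $a_i'<a_i$ and $\xi_{i,a_i'}<\ell_i(a',j)\le\ell_i(a')$.

Put $\ell:=\ell_x(a,j)$. The differences $\ell_i(a)-\ell_i(a,j)$ for $i\ne x$ are nonnegative. Their sum is $\rank\Sigma_a-\rank\Sigma_{(a,j)}+\ell\le\ell$. Therefore
\begin{align*}
P(a,j)&\le\Pr[F(a)]\cdot\phi(\ell)\prod_{i\ne x}\phi(\ell_i(a,j))\\
&\le\Pr[F(a)]\cdot e^{1-\ell/b}\cdot e^{\ell/b}\prod_{i\ne x}\phi(\ell_i(a))\\
&=e\cdot P_0(a),
\end{align*}
where the first step uses Eq.~\eqref{eq:factor} and the inclusion, the second uses that $\ln\phi$ is $(1/b)$-Lipschitz, and the last is Eq.~\eqref{eq:factor} again.

{\bf Proof of Part 2.} Let $0<j<J$ be such a level. Applying $F(a,j)$ to $(a,j-1)$ shows that $\ell_x(a,j-1)>b$, so $\ell>b/2$. Hence $\ell/(1-\ell)\in(b/2,2\tau]$. By Part 3 of Fact~\ref{fac:lev}, this ratio is proportional to $2^{-j}$. That leaves at most $1+\log_2(4\tau/b)=H-2$ levels, besides $0$ and $J$.
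\end{proof}

\subsection{Proof of Theorem~\ref{thm:gram}}

\begin{proof}
{\bf Privacy.} Let $\mathcal P_T$ be the output law given $T$, and let $x\in T$. A threshold exceeds $\tau$ with probability $e^{-\Lambda}$. So the final leverage of $x$ exceeds $\tau$ with probability at most $(J+1)e^{-\Lambda}$. If $\ell_x(a,j)\le\tau$, then $\Sigma_{(a,j)}$ and $\Sigma_a$ have the same range, and their relative Frobenius distance is $\ell_x(a,j)$. Lemmas~\ref{lem:gsm} and~\ref{lem:couple} give, for every event $O$,
\[
\mathcal P_T(O)\le e^{3/2}H\cdot\mathcal P_{T\setminus\{x\}}(O)+(J+2)e^{-\Lambda}\le5H\cdot\mathcal P_{T\setminus\{x\}}(O)+\delta .
\]
Now let two inputs differ at index $x$, with output laws $\mathcal P$ and $\mathcal P'$. Conditioned on $x\notin T$, they have a common law $\mathcal Q$. Averaging over $T\setminus\{x\}$ gives
\[
\mathcal P(O)\le(1-p+5Hp)\,\mathcal Q(O)+\delta,\qquad\mathcal P'(O)\ge(1-p)\,\mathcal Q(O).
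\]
So $\mathcal P(O)\le(1+10Hp)\,\mathcal P'(O)+\delta\le e^\epsilon\mathcal P'(O)+\delta$.

{\bf The left inequality.} Let $a^\circ$ be the state from Lemma~\ref{lem:exist} with $c=pb/2$, and let $G:=\{i:a_i^\circ=0\}$. This set omits at most
\[
k_0:=\frac{20d}{pb}=O\Big(\frac{d\Lambda\log\Lambda}\epsilon\Big(\frac{\sqrt{d\Lambda}}\gamma+\frac\Lambda{\gamma^2}\Big)\Big)
\]
indices. By Lemma~\ref{lem:chernoff}, the restriction $a^\circ|_T$ has Gram matrix at least $(1-\eta)p\,\Sigma_{a^\circ}$, except with probability $de^{-\Lambda}$. Its leverage scores are then at most $b$, so it is admissible. Hence $a\le a^\circ|_T$, and $\Sigma_a\succeq(1-\eta)p\sum_{i\in G}v_iv_i^\top$.

{\bf The right inequality.} Let $A:=\sum_{i=1}^nv_iv_i^\top$ and $\bar w_i:=\min\{1,2\tau p/\|v_i\|_A^2\}$. By Lemma~\ref{lem:chernoff}, $\sum_{i\in T}\bar w_iv_iv_i^\top\preceq(1+\eta)pA$ except with probability $de^{-\Lambda}$. All thresholds are at most $\tau$ except with probability $n(J+1)e^{-\Lambda}$.

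Let $\lambda\ge0$ be least with $\Sigma_a\preceq\lambda pA$. Then $w_iv_iv_i^\top\preceq\tau\Sigma_a\preceq\tau\lambda pA$, so $w_i\le\max\{1,\lambda/2\}\bar w_i$. Summing gives $\lambda\le(1+\eta)\max\{1,\lambda/2\}$. This forces $\lambda\le1+\eta$.

Finally, by Lemma~\ref{lem:gauss}, $S$ is within a factor $1\pm\eta$ of $\Sigma_a$ except with probability $e^{-\Lambda}$. We have $(1+\eta)^2/(1-\eta)^2\le1+\gamma$, and the failure probabilities sum to at most $\delta$.
\end{proof}

\section{FINGERPRINTING A CRUDE ESTIMATE}\label{app:lower}

Write $E_{ij}:=e_ie_j^\top$, $Y:=L^{-1}\wh\Sigma L^{-\top}$ and $D:=\diag(d-1,d-3,\dots,1-d)$. For a function $f$ on positive definite matrices, $\partial f(Y)[Z]$ is its derivative in direction $Z$.

\subsection{A Nearly Invariant Prior}

Let $r:=8d^4$ and $q:=re^{2r}$. For $l\ge j$, draw independent $g_{lj}$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $N$ be unit lower triangular with $N_{lj}=q^{l-j}g_{lj}$ for $l>j$. Let $\Delta:=\diag(e^{rg_{jj}})$ and $L:=N\Delta$. The entries of $N$ and $N^{-1}$ are at most $(2q)^d$ in absolute value, so $\|L\|,\|L^{-1}\|\le e^{C_0d^5}$. All expectations below include the choice of $L$.

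\begin{lemma}\label{lem:parts}
Let $i\ge j$ and $E=E_{ij}$. Let $f$ be smooth, with $f(Y)$ and $\partial f(Y)[EY+YE^\top]$ bounded. Then
\[
\Big|\E\Big[f(Y)\sum_{t=1}^n(z_t^\top Ez_t-\tr E)\Big]-\E\big[\partial f(Y)[EY+YE^\top]\big]\Big|\le\frac{2d}r\sup|f| .
\]
\end{lemma}

\begin{proof}
We first compare the laws of $L$ and $Le^{sE}$. If $i=j$, the map shifts $g_{jj}$ by $s/r$. If $i>j$, then $Le^{sE}=N(I+s'E)\Delta$ with $|s'|\le e^{2r}|s|$. This adds $s'$ times column $i$ of $N$ to column $j$. So each $g_{lj}$ with $l\ge i$ is shifted by at most $|s|/r$, and the shifts depend only on unshifted variables. Shifting our density by $u$ changes it by at most $2|u|$ in $L^1$. The two laws are therefore within $2d|s|/r$ in $L^1$.

Let $h(s)$ be the value of $\E f(Y)$ when the whole experiment uses $Le^{sE}$ in place of $L$. We have shown that $|h(s)-h(0)|\le(2d|s|/r)\sup|f|$. Changing the measure of the samples gives
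\[
h(s)=\E\Big[f(e^{-sE}Ye^{-sE^\top})\prod_t\exp\Big(\tfrac12\|z_t\|_2^2-\tfrac12\|e^{-sE}z_t\|_2^2-s\tr E\Big)\Big].
\]
By dominated convergence, $h'(0)$ is the difference in the statement.
\end{proof}

The eigenvalues of $Y$ are distinct almost surely. Indeed, for fixed $\wh\Sigma\succ0$, the discriminant of $Y$ is a nonzero rational function of the triangular matrix $L$, and $L$ has a density. Moreover, the joint law of $(L,\wh\Sigma)$ is absolutely continuous with respect to the product of its marginals, because nondegenerate Gaussians are mutually absolutely continuous.

\subsection{The Test Statistic}

For $Y=\sum_ay_au_au_a^\top$ with $y_1>\dots>y_d$, define
\[
V:=\sum_a(d+1-2a)u_au_a^\top,\qquad W:=V+D,\qquad\Gamma:=\sum_{a<b}\frac{4(b-a)}{y_a/y_b-1}.
\]
Set $W:=0$ if $Y$ has a repeated eigenvalue. Always $\tr W=0$ and $\|W\|\le2d$.

\begin{lemma}\label{lem:div}
$\E\sum_tz_t^\top Wz_t\ge\frac12\E\|W\|_F^2+\E\Gamma-1$.
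\end{lemma}

\begin{proof}
{\bf Smoothing.} For an integer $p\ge1$, let
\[
V_p(Y):=\sum_ac_au_au_a^\top,\qquad c_a:=\sum_b\frac{y_a^p-y_b^p}{y_a^p+y_b^p}.
\]
This is a partial trace of $(Y^p\otimes I-I\otimes Y^p)(Y^p\otimes I+I\otimes Y^p)^{-1}$, so it is smooth on all positive definite matrices. It has trace zero and norm at most $d$. Also $V_p(OYO^\top)=OV_p(Y)O^\top$ for orthogonal $O$.

For $i\ge j$, let $f_{ij}:=(2-\mathbf 1_{i=j})(V_p+D)_{ij}$. We compute
\[
\Psi_p(Y):=\sum_{i\ge j}\partial f_{ij}(Y)[E_{ij}Y+YE_{ji}].
\]
Split $E_{ij}=S_{ij}+A_{ij}$ into symmetric and antisymmetric parts. The direction becomes $(S_{ij}Y+YS_{ij})+(A_{ij}Y-YA_{ij})$.

{\bf The antisymmetric part.} Orthogonal equivariance gives $\partial V_p[AY-YA]=AV_p-V_pA$ for antisymmetric $A$. For $A=A_{ij}$, the $(i,j)$ entry of this matrix is $((V_p)_{jj}-(V_p)_{ii})/2$. The total contribution is
\[
\sum_{i>j}\big((V_p)_{jj}-(V_p)_{ii}\big)=\langle V_p,D\rangle .
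\]

{\bf The symmetric part.} The $S_{ij}$ form an orthogonal basis of the symmetric matrices, with $\|S_{ij}\|_F^{-2}=2-\mathbf 1_{i=j}$. So the contribution is the trace of the linear map $S\mapsto\partial V_p[SY+YS]$. We evaluate it in the eigenbasis of $Y$. By first-order perturbation theory, the map multiplies $u_au_b^\top+u_bu_a^\top$ by $(c_a-c_b)(y_a+y_b)/(y_a-y_b)$. It sends $u_au_a^\top$ to $\sum_b2y_a(\partial c_b/\partial y_a)u_bu_b^\top$. Hence
\begin{equation}\label{eq:psi}
\Psi_p=\langle V_p,D\rangle+\sum_{a<b}(c_a-c_b)\frac{y_a+y_b}{y_a-y_b}+\sum_a2y_a\frac{\partial c_a}{\partial y_a}.
\end{equation}
Every term in the two sums is nonnegative. For fixed $p$, the coefficients of the map are bounded uniformly in $Y$, because $c_a=\sum_b\tanh(\frac p2\ln(y_a/y_b))$ is bounded and Lipschitz in the logarithms of the eigenvalues. So Lemma~\ref{lem:parts} applies to each $f_{ij}$. Since $|f_{ij}|\le4d$ and there are at most $d^2$ pairs, summing gives
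\[
\E\sum_tz_t^\top(V_p+D)z_t\ge\E\Psi_p-8d^4/r=\E\Psi_p-1 .
\]

{\bf The limit.} As $p\to\infty$, we have $c_a\to d+1-2a$ and $V_p\to V$ almost surely. By Eq.~\eqref{eq:psi},
\begin{align*}
\liminf_p\Psi_p&\ge\langle V,D\rangle+\sum_{a<b}2(b-a)\Big(1+\frac2{y_a/y_b-1}\Big)\\
&=\langle V,D\rangle+\|D\|_F^2+\Gamma\\
&=\tfrac12\|W\|_F^2+\Gamma,
\end{align*}
where the second step uses $\sum_{a<b}2(b-a)=\sum_a(d+1-2a)^2$, and the last uses $\|V\|_F=\|D\|_F$. Dominated convergence on the left and Fatou's lemma on the right finish the proof.
\end{proof}

\subsection{Privacy and Accuracy}

\begin{lemma}\label{lem:priv}
Under the privacy assumptions of Theorem~\ref{thm:lower}, $\E\Gamma\le\frac92n^2\epsilon^2+5$.
\end{lemma}

\begin{proof}
Let $\omega:=(\E\|W\|_F^2)^{1/2}$. Fix $t$, and let $W'$ be the statistic obtained after replacing $z_t$ by an independent copy. Given $L$ and all samples, $X:=z_t^\top Wz_t$ and $X':=z_t^\top W'z_t$ are $(\epsilon,\delta)$-close and bounded by $2d\|z_t\|_2^2$. Integrating the tails of their positive and negative parts gives
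\[
\E X\le\E X'+2\epsilon\E|X'|+4\delta d^2 .
\]
The matrix $W'$ is independent of $z_t$, has trace zero, and has the law of $W$. So $\E X'=0$ and $\E|X'|\le\sqrt2\,\omega$. Summing over $t$ gives $\E\sum_tz_t^\top Wz_t\le3n\epsilon\omega+4$. By Lemma~\ref{lem:div},
\[
\E\Gamma\le3n\epsilon\omega-\omega^2/2+5\le\tfrac92n^2\epsilon^2+5 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:crowd}
If $d\ge60$, $2\le K\le e^{\sqrt d}$ and $y_{\lceil d/2\rceil}\le Ky_d$, then $\Gamma\ge d^3/(160\ln^2K)$.
\end{lemma}

\begin{proof}
Keep only the $d'\ge d/2$ eigenvalues $y_{\lceil d/2\rceil},\dots,y_d$. Let $h_0:=\lfloor d'/(2+2\ln K)\rfloor$. Then $h_0\ge1$, so $h_0\ge d'/(10\ln K)$. Fix $1\le h\le h_0$. There are $d'-h\ge d'/2$ pairs $(a,a+h)$, and their gaps $\ln(y_a/y_{a+h})$ sum to at most $h\ln K$. So the average gap is at most $2h\ln K/d'\le1$.

The function $1/(e^u-1)$ is convex and decreasing, and it is at least $1/(2u)$ on $(0,1]$. By Jensen's inequality, these pairs contribute at least
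\[
4h\cdot\frac{d'}2\cdot\frac{d'}{4h\ln K}=\frac{d'^2}{2\ln K}.
\]
Summing over $h$ gives $\Gamma\ge d'^3/(20\ln^2K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\Gamma\ge0$, Lemmas~\ref{lem:priv} and~\ref{lem:crowd} give $d^3/(320\ln^2K)\le\frac92n^2\epsilon^2+5$. The left side is at least $10$. Hence $n^2\epsilon^2\ge d^3/(2880\ln^2K)$.
\end{proof}

\section{GAUSSIAN SAMPLING OF SCHUR COMPLEMENTS}\label{app:coarse}

We construct a $(1,O(\delta))$-DP algorithm with $n$ samples. Running it on a uniformly random $n$-subset of $\lceil2n/\epsilon\rceil$ samples gives an $(\epsilon,O(\delta))$-DP algorithm \cite{bbg18}. Rescaling $\delta$ then gives the theorem.

\subsection{Parameters and Good Sets}

Set
\begin{gather*}
\Lambda:=C_0\ln(2d/\delta),\quad s:=\lceil8\Lambda\rceil,\quad\sigma:=32d\Lambda,\quad\kappa:=32\sigma^2d\Lambda,\quad K_b:=2(10\kappa)^{b-1}.
\end{gather*}
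Let $B$ be the largest integer with $K_B\le K$. Then $B=\Omega(\ln K/\Lambda)$ and $B\le\min\{d,2\sqrt d\}$. Further set
\[
h:=\lceil d/B\rceil,\quad m:=\lceil C(h+\Lambda)\rceil,\quad n:=\lceil C_1\Lambda^4d^{3/2}/B\rceil,\quad\tau:=C(h+\Lambda^2)/n .
\]
Choose $C$, then $C_1$, then $C_0$ sufficiently large. Then $\ln(nd/\delta)\le\Lambda$, and
\begin{equation}\label{eq:params}
2s\tau B\le\frac12,\qquad 8s\tau\sqrt B\le\frac1{40(\sqrt{m\Lambda}+\Lambda)} .
\end{equation}

Split the coordinates into $B$ consecutive nonempty blocks of size at most $h$. For $A\succ0$, let $A_b$ be its principal submatrix on the first $b$ blocks. Define the Schur complement $S_b$ and the regression matrix $F_b$ by $S_1=A_1$ and
\begin{equation}\label{eq:schur}
(p,q)^\top A_b(p,q)=(p+F_b^\top q)^\top A_{b-1}(p+F_b^\top q)+q^\top S_bq .
\end{equation}
Minimizing over $p$ shows that $S_b$ is monotone in $A$. For $U\subseteq[n]$, write $A(U):=\sum_{i\in U}x_ix_i^\top$, and let $S_b(U)$ be its Schur complements.

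\begin{definition}
A set $T\subseteq[n]$ is good if, for all $U\subseteq T$ with $|U|\ge n-3s$, all $i\in U$ and all $b$, we have $A(U\setminus\{i\})\succ0$ and $\det S_b(U)\le e^\tau\det S_b(U\setminus\{i\})$.
\end{definition}

\begin{lemma}\label{lem:good}
Good sets have the following properties.
\begin{itemize}
\item {\bf Part 1.} For Gaussian samples, $[n]$ is good with probability at least $0.9$.
\item {\bf Part 2.} Let $T,T'$ be good sets of size at least $n-s$ for two neighboring inputs. Let $A,A'$ be their Gram matrices, and let $S,S'$ be the block diagonal matrices of their Schur complements. Then $A/2\preceq A'\preceq2A$ and $\|S^{-1/2}S'S^{-1/2}-I\|_F\le8s\tau\sqrt B$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Goodness is invariant under invertible lower triangular maps, so assume $\Sigma=I$. Fix $U$ and $i$, and let $A:=A(U\setminus\{i\})$. Let $\beta_b$ be the quadratic form of $A_b^{-1}$ at the first $b$ blocks of $x_i$, with $\beta_0=0$. The ratio of determinants is $(1+\beta_b)/(1+\beta_{b-1})\le e^{\beta_b-\beta_{b-1}}$.

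The difference $\beta_b-\beta_{b-1}$ is a PSD quadratic form in $x_i$. Its matrix is independent of $x_i$, has rank at most $h$, and has norm at most $\|A^{-1}\|$. By Lemma~\ref{lem:gauss}, $\|A^{-1}\|\le4/n$ except with probability $e^{-\Omega(n)}$. The difference is then stochastically dominated by $(4/n)\chi^2_h$. A union bound over the $e^{O(\Lambda^2)}$ triples $(U,i,b)$ proves the claim.

{\bf Proof of Part 2.} Let $U$ be $T\cap T'$ without the index where the inputs differ. Then $|U|\ge n-3s$, and $U$ is reached from $T$ by at most $2s$ deletions. So the eigenvalues of $S_b(U)^{-1}S_b(T)$ are at least $1$, and their product is at most $e^{2s\tau}$. Their excesses over $1$ sum to at most $4s\tau$. The same holds for $T'$.

Multiplying the determinants over $b$ and using Eq.~\eqref{eq:params}, both $A$ and $A'$ lie between $A(U)$ and $e^{1/2}A(U)$. Summing squares over $b$ gives $\|S(U)^{-1/2}(S'-S)S(U)^{-1/2}\|_F\le8s\tau\sqrt B$. Replacing $S(U)$ by the larger matrix $S$ does not increase this norm.
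\end{proof}

\subsection{The Algorithm}

Let $f$ be the minimum of $s+1$ and $n-\max\{|T|:T\text{ is good}\}$. Subsets of good sets are good, so $f$ has sensitivity $1$. It can be computed in time $n^{O(s)}$. The first step below is a propose-test-release step \cite{dl09}.

\begin{enumerate}
\item If $f>s$ or $f+\mathrm{Lap}(4)>s/2$, return $I$. Otherwise take a largest good set $T$ and let $A:=A(T)$.
\item Draw from $\mathcal W_m(\diag(S_1,\dots,S_B))$. Let $\wh S_b$ be $3/2$ times the $b$-th diagonal block of the draw. Set $\wh A_1:=\wh S_1$.
\item For $b=2,\dots,B$, draw a standard Gaussian matrix $Z_b$ and set
\[
\wh F_b:=F_b+\sigma\sqrt{K_{b-1}}\;\wh S_b^{1/2}Z_b\wh A_{b-1}^{-1/2}.
\]
Define $\wh A_b$ by the quadratic form
\[
(p,q)^\top\wh A_b(p,q):=2(p+\wh F_b^\top q)^\top\wh A_{b-1}(p+\wh F_b^\top q)+3\kappa K_{b-1}\,q^\top\wh S_bq .
\]
\item Return $\wh A_B$.
\end{enumerate}

Call a history \emph{accurate} if $S_b\preceq\wh S_b\preceq2S_b$ for all $b$, and $\|Z_b\|\le4\sqrt{d\Lambda}$ for every $Z_b$ drawn so far. By Lemma~\ref{lem:gauss}, the whole run is accurate except with probability $2Be^{-\Lambda}$.

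\begin{lemma}\label{lem:rec}
On an accurate history, $A_b\preceq\wh A_b\preceq K_bA_b$.
\end{lemma}

\begin{proof}
The case $b=1$ is immediate. For $b\ge2$, let $\Xi:=\wh F_b-F_b$. Then
\[
\Xi\wh A_{b-1}\Xi^\top=\sigma^2K_{b-1}\wh S_b^{1/2}Z_bZ_b^\top\wh S_b^{1/2}\preceq\kappa K_{b-1}S_b .
\]
Put $y:=p+F_b^\top q$ and $\wh y:=y+\Xi^\top q$. By Eq.~\eqref{eq:schur} and induction,
\begin{align*}
(p,q)^\top A_b(p,q)&\le2\wh y^\top\wh A_{b-1}\wh y+(2\kappa K_{b-1}+1)\,q^\top S_bq\le(p,q)^\top\wh A_b(p,q),\\
(p,q)^\top\wh A_b(p,q)&\le4K_{b-1}\,y^\top A_{b-1}y+10\kappa K_{b-1}\,q^\top S_bq\le K_b\,(p,q)^\top A_b(p,q),
\end{align*}
where the first step in each line uses $\|u+v\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}

\begin{proof}
{\bf Privacy.} Take neighboring inputs, and mark the quantities of the second with primes. If either has $f=s+1$, both return $I$ except with probability $e^{-s/8}\le\delta$. Otherwise Step 1 is $(1/4,0)$-private, and Part 2 of Lemma~\ref{lem:good} applies. By Eq.~\eqref{eq:params} and Lemma~\ref{lem:gsm}, the two laws in Step 2 are $(1/2,\delta)$-close.

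Consider round $b$ of Step 3, after a history that is accurate for the first input. Evaluating $A_b'\preceq2A_b$ at $p=-F_b^\top q$ gives $(F_b'-F_b)A'_{b-1}(F_b'-F_b)^\top\preceq2S_b$. We also have $A_{b-1}'\succeq\wh A_{b-1}/(2K_{b-1})$ and $S_b\preceq\wh S_b$. Hence
\[
\|\wh S_b^{-1/2}(F_b'-F_b)\wh A_{b-1}^{1/2}\|_F\le2\sqrt{dK_{b-1}} .
\]
By the Gaussian mechanism and the choice of $\sigma$, the two laws of $\wh F_b$ are $(1/(4B),\delta/B)$-close.

Form a hybrid run that uses the first input while the history is accurate, and the second input afterwards. By composition, it is $(1,2\delta)$-close to the run on the second input. It is within total variation distance $2Be^{-\Lambda}\le\delta$ of the run on the first input. Exchanging the roles of the inputs gives $(1,3\delta)$-DP.

{\bf Accuracy.} By Lemmas~\ref{lem:good} and~\ref{lem:rec}, with probability at least $0.8$ we have $T=[n]$ and $A\preceq\wh A_B\preceq KA$. By Lemma~\ref{lem:gauss}, $\Sigma\preceq3A/(2n)\preceq2\Sigma$ with probability at least $0.99$. So $3\wh A_B/(2n)$ is a $2K$-preconditioner, and it uses $n=O(\Lambda^5d^{3/2}/\ln K)$ samples.

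For a target factor $K\ge4$, run the algorithm with $K/2$ in place of $K$. For $2\le K<4$, take $B=1$, so that Step 3 is empty. With large enough constants, both applications of Lemma~\ref{lem:gauss} are accurate within a factor $1\pm0.1$. Rescaling the output then gives a factor $(1.1/0.9)^2<2$.
\end{proof}

\end{document}
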